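\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}
\newtheorem{step}{Step}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\Perp}{\perp\!\!\!\perp}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\begin{document}

\title{\textsc{On Bootstrapping Kernel Tests of Independence and Goodness-of-fit in Linear Models with Arbitrary Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Sen and Sen (2014) check a linear model by applying the Hilbert--Schmidt independence criterion to the predictor and the least squares residual. They prove that a residual bootstrap calibrates the test when the kernel on the residuals is smooth. We determine exactly when this conclusion holds for a class of H\"older continuous kernels that includes the Laplace kernel and the kernel of distance covariance. Only a finite variance is required of the error. The bootstrap is consistent if and only if a truncated spectral moment of the error distribution is slowly varying. Otherwise the test is anti-conservative at every nominal level, at least along a subsequence of sample sizes. We then remove the restriction on the errors by resampling the residuals of a different fit. For the Gaussian, Laplace and distance kernels, among others, this gives a test that is asymptotically valid for every error distribution with finite variance, uniformly over classes defined by moment conditions alone.
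\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)\in\R^{d_0}\times\R$, and let $g:\R^{d_0}\to\R^d$ be a known measurable function. The classical linear model is the hypothesis
\begin{equation}\label{eq:H0}
H_0:\quad Y=g(X)^\T\beta_0+\eta\ \text{ for some }\beta_0\in\R^d,\qquad X\Perp\eta,\qquad \E(\eta)=0.
\end{equation}
\citet{SS14} test all of \eqref{eq:H0} at once. Their statistic $T_n$ is the empirical Hilbert--Schmidt independence criterion \citep{G08} between the predictors and the least squares residuals. Their main result is that $nT_n$ has a limiting null distribution, which the residual bootstrap estimates consistently. The proof expands the kernel around the true errors and requires Lipschitz second derivatives. This excludes the Laplace kernel and, as they point out, distance covariance \citep{SRB07}.

Later work has supplied further sufficient conditions. The closest is \citet{XH21}, who obtain a null limit and a consistent bootstrap for distance covariance in the linear model. \citet{HLT22} treat models for the conditional variance in the same way, assuming fourth moments and an error density with a H\"older derivative. For time series residuals, see \citet{DMMW18}, \citet{WD22} and \citet{LXZ26}. The first of these papers observes that, with the weight of distance covariance, the usual limit need not be finite when the noise density is not square integrable. \citet{WSMG26} allow a nonparametric regression function, but need a twice differentiable feature map. For residual empirical processes, \citet{NVK19} justify the unsmoothed residual bootstrap when the errors have a smooth density. We know of no earlier necessary and sufficient condition for the bootstrap of $T_n$, and of no calibration for non-smooth kernels that has been shown to work for all error distributions. The issue arises in practice because an omnibus check is applied when little is known about the errors, which may be discrete or contain an atom.

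In this paper we provide both. Let $\Lambda$ be the spectral measure of the kernel on the residuals, defined in \S\ref{sec:hsic}. Let $F$ be the distribution of $\eta$ and $\varphi$ its characteristic function, and put
\begin{equation}\label{eq:L}
L(x)=L_F(x)=\int\min(t^2,x^2)\,|\varphi(t)|^2\,\Lambda(dt)\qquad(x>0).
\end{equation}
Our first main result, Theorem~\ref{thm:iff}, says that the bootstrap of \citet{SS14} is consistent if and only if $L$ is slowly varying at infinity. When it is not, the upper limit of the rejection probability exceeds $\alpha$ for every nominal level $\alpha$. The criterion is strictly weaker than tightness of $nT_n$, which holds exactly when $L$ is bounded. It resembles the criterion for the bootstrap of a sample mean \citep{GZ89,H90}, with the frequency $t$ in the role of the observation.

Our second main result, Theorem~\ref{thm:repair}, repairs the test without changing its statistic. The bootstrap fails because least squares residuals blur the error distribution at the scale $n^{-1/2}$. However, whenever the error distribution has enough structure at that scale to affect $T_n$, the same structure locates $\beta_0$ accurately enough to remove the blur. We show that resampling the residuals of a minimum-dependence fit is valid uniformly over error distributions, with no smoothness assumption on them. For each fixed error distribution, the residuals of the Wilcoxon rank fit suffice.

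Section~\ref{sec:hsic} describes the kernels. Section~\ref{sec:method} gives the null behavior of $T_n$, and Section~\ref{sec:boot} states the two main results. Section~\ref{sec:ex} works out examples, including one in which the nominal $5\%$ test has limiting size about $19\%$. Appendix~A develops an expansion for triangular arrays, and Appendix~B deduces the theorems from it.

\section{Testing independence of two random vectors}\label{sec:hsic}

Let $k$ and $l$ be positive definite kernels on $\R^{d_0}$ and $\R$. We assume that $k(x,x')=\langle\Phi(x),\Phi(x')\rangle$ and $l(y,y')=\langle\psi(y),\psi(y')\rangle$ for measurable maps $\Phi,\psi$ into separable real Hilbert spaces. Write $\bar\Phi=\Phi-\E\Phi(X)$. The Hilbert--Schmidt independence criterion between $X$ and a real random variable $V$ is
\[
\theta(X,V)=\|\E\{\bar\Phi(X)\otimes\psi(V)\}\|^2 .
\]
Both $\theta$ and its empirical version depend on $l$ only through the distances $\|\psi(y)-\psi(y')\|$; see \citet{SSGF13}.

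We say that $l$ has spectral measure $\Lambda$, a symmetric measure on $\R\setminus\{0\}$, if
\begin{equation}\label{eq:spec}
l(y,y)+l(y',y')-2l(y,y')=\int|e^{\ii ty}-e^{\ii ty'}|^2\,\Lambda(dt).
\end{equation}
In that case we always take $\psi(y)$ to be the function $t\mapsto e^{\ii ty}-1$ in the complex space $L_2(\Lambda)$, regarded as a real Hilbert space. An element of the tensor product is then a square integrable function of $t$ with values in the complexified feature space of $k$.

By Bochner's theorem, every continuous translation invariant kernel has a spectral measure. The Gaussian and inverse multiquadric kernels have $\int t^2\Lambda(dt)<\infty$. The Laplace kernel $e^{-|y-y'|}$ has $\Lambda(dt)=dt/\{\pi(1+t^2)\}$, and the Mat\'ern kernel of order $\nu$ has a spectral density of order $|t|^{-1-2\nu}$ at infinity. Distance covariance corresponds to the distance kernel $(|y|+|y'|-|y-y'|)/2$, which has $\Lambda(dt)=dt/(2\pi t^2)$.

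\section{Method}\label{sec:method}

\subsection{Test statistic}

Write $g_i=g(X_i)$, $e_i(\beta)=Y_i-g_i^\T\beta$ and $\hat\Phi_i=\Phi(X_i)-n^{-1}\sum_j\Phi(X_j)$. The numbers $\hat k_{ij}=\langle\hat\Phi_i,\hat\Phi_j\rangle$ form the doubly centered Gram matrix. Let $\hat\beta_n$ be a least squares estimator and $e_i=e_i(\hat\beta_n)$. The statistic of \citet{SS14} is
\[
T_n=\frac1{n^2}\sum_{i,j}\hat k_{ij}\,l(e_i,e_j)=\|C_n\|^2,\qquad C_n=\frac1n\sum_i\hat\Phi_i\otimes\psi(e_i).
\]

\subsection{Convergence of $T_n$ under the null hypothesis}

The dimensions, the kernels and the distribution $P_X$ of $X$ are fixed throughout. Under $H_0$ we always assume that $\sigma^2=\E(\eta^2)\in(0,\infty)$. The letter $C$ denotes a finite constant that may change between occurrences.

\begin{condition}\label{c:X}
(a) $\E|g(X)|^2<\infty$, the matrix $A=\E\{g(X)g(X)^\T\}$ is invertible, and $g(X)$ is not almost surely constant.
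(b) $\E k(X,X)<\infty$.
(c) $\E\{\Phi(X)f(X)\}\ne0$ for every nonzero, centered, real random variable $f(X)$ such that $|f|/(1+|g|)$ is bounded.
\end{condition}

Part (c) is the form of the characteristic property that we use. It holds for bounded characteristic kernels and for the Euclidean distance kernel. For $l$ we use one of two conditions.

\begin{condition}\label{c:H}
For some $\gamma\in(0,1]$, we have $\|\psi(y)-\psi(y')\|\le C(1+|y|)|y-y'|^\gamma$ whenever $|y-y'|\le1$. Also $\E\|\psi(\eta)\|^2<\infty$.
\end{condition}

\begin{condition}\label{c:S}
The kernel $l$ has a spectral measure $\Lambda$ that charges every open interval, and $\int\min(t^2,|t|^{2\gamma})\Lambda(dt)<\infty$ for some $\gamma\in(0,1]$.
\end{condition}

All the kernels named in \S\ref{sec:hsic} satisfy Condition~\ref{c:S}. That condition gives
\begin{equation}\label{eq:holder}
\|\psi(y)-\psi(y')\|^2\le C(|y-y'|^{2\gamma}+|y-y'|^2),
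\end{equation}
so it implies Condition~\ref{c:H}. It also implies that $L$ is positive and nondecreasing, with $L(x)\le Cx^{2-2\gamma}$ for $x\ge1$. Recall that $L$ is regularly varying with index $2-\kappa$ if $L(yx)/L(x)\to y^{2-\kappa}$ as $x\to\infty$, for every $y>0$. Here necessarily $0<\kappa\le2$, and slow variation is the case $\kappa=2$.

Let $\mu(s)=\E\psi(\eta-s)$. The limits in the next theorem are defined in \S\ref{sec:limits}.

\begin{theorem}\label{thm:null}
Suppose that $H_0$ and Condition~\ref{c:X} hold.

{\rm(a)} If Condition~\ref{c:H} holds and $\mu$ is differentiable in norm at $0$, then $nT_n\to\chi$ in distribution.

{\rm(b)} Let Condition~\ref{c:S} hold. If $L$ is bounded, then {\rm(a)} applies. If $L$ is unbounded, then $nT_n\to\infty$ in probability. If $L$ is unbounded and regularly varying with index $2-\kappa$, then $nT_n/L(n^{1/2})\to S_\kappa(W,0)$ in distribution.
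\end{theorem}

\begin{remark}\label{rem:contains}
Apart from the trivial cases in which $g(X)$ or $\eta$ is constant, part (a) contains the convergence under $H_0$ proved by \citet{SS14}. Their assumptions on $k$ give Condition~\ref{c:X}(b)--(c). Their assumptions on $l$ make $\psi$ continuously differentiable, with $\|\psi'(y)\|^2=\partial_1\partial_2l(y,y)\le C(1+|y|)$ \citep[Lemma~4.34]{SC08}. Condition~\ref{c:H} and the differentiability of $\mu$ then follow from their moment conditions. We need no mixed moments of $k$ and $g$.
\end{remark}

\subsection{Description of the limiting distributions}\label{sec:limits}

Let $(Z,W)$ be a centered Gaussian element with the same covariance as
\[
\big(\bar\Phi(X)\otimes\{\psi(\eta)-\mu(0)\},\ A^{-1}g(X)\eta\big).
\]
In particular, $W\sim N_d(0,\sigma^2A^{-1})$. Put $\Gamma w=\E\{\bar\Phi(X)g(X)^\T w\}$. Then
\[
\chi=\|Z+\Gamma W\otimes\mu'(0)\|^2 .
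\]
For $s,w\in\R^d$ and $u>0$, define
\[
B(s)=\|\E\{\bar\Phi(X)e^{-\ii s^\T g(X)}\}\|^2,\qquad c(s)=\E e^{-\ii s^\T g(X)},\qquad a(u,w)=\frac{B(uw)}{\min(u^2,1)},
\]
and set $a(0,w)=\|\Gamma w\|^2$. For a probability measure $\omega$ on $[0,\infty)$, let
\begin{equation}\label{eq:S}
S_\omega(w,v)=\int a(u,w)\,|c(uv)|^2\,\omega(du)\qquad(w,v\in\R^d).
\end{equation}
We write $S_\kappa$ for $S_\omega$ when $\omega=\nu_\kappa$, where $\nu_2=\delta_0$ and
\[
\nu_\kappa(du)=\tfrac12\kappa(2-\kappa)\min(u^2,1)\,u^{-1-\kappa}\,du\qquad(0<\kappa<2).
\]
Thus $S_2(w,v)=\|\Gamma w\|^2$, and $S_\kappa(rw,rv)=r^\kappa S_\kappa(w,v)$ for $r>0$.

In the proofs, $\omega$ describes the frequencies that contribute to $L(n^{1/2})$, in units of $n^{1/2}$. The factor $|c(uv)|^2$ is the blur caused by resampling the residuals of a fit whose error is $n^{-1/2}v$.

\section{Consistency of the bootstrap}\label{sec:boot}

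We describe the bootstrap for a general pilot estimator $\tilde\beta_n$. The procedure of \citet{SS14} is the case $\tilde\beta_n=\hat\beta_n$.

\begin{step}
Compute the residuals $e_i(\tilde\beta_n)$ and subtract their mean.
\end{step}
\begin{step}
Draw $n$ independent pairs $(X_i^*,\eta_i^*)$ from the product of the empirical distribution of the predictors and that of the centered residuals. Put $Y_i^*=g(X_i^*)^\T\tilde\beta_n+\eta_i^*$.
\end{step}
\begin{step}
Fit the bootstrap sample by least squares and compute its statistic $T_n^*$. Reject $H_0$ if $T_n>q_n^*$, where $q_n^*=\inf\{x:\pr^*(T_n^*\le x)\ge1-\alpha\}$ and $\pr^*$ is probability given the data.
\end{step}

We measure the error of the bootstrap by
\[
D_n=\sup_x|\pr^*(T_n^*\le x)-\pr(T_n\le x)|.
\]

\subsection{Least squares residuals}

\begin{theorem}\label{thm:iff}
Suppose that $H_0$ and Conditions~\ref{c:X} and~\ref{c:S} hold, and let $\tilde\beta_n=\hat\beta_n$. The following are equivalent:
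\begin{itemize}
\item[\rm(i)] $L$ is slowly varying at infinity;
\item[\rm(ii)] $D_n\to0$ in probability;
\item[\rm(iii)] $\pr(T_n>q_n^*)\to\alpha$ for every $\alpha\in(0,1)$;
\item[\rm(iv)] $\limsup_n\pr(T_n>q_n^*)\le\alpha$ for at least one $\alpha\in(0,1)$.
\end{itemize}
If $L$ is regularly varying with positive index, then $\liminf_n\pr(T_n>q_n^*)>\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

The equivalence assumes no regularity of $L$ or of $F$. For kernels without a spectral measure we have the following sufficient condition.

\begin{proposition}\label{prop:general}
Under the assumptions of Theorem~\ref{thm:null}{\rm(a)}, with $\tilde\beta_n=\hat\beta_n$, the conditional distribution of $nT_n^*$ converges weakly, in probability, to that of $\chi$.
\end{proposition}

\begin{remark}
For smooth kernels, \citet{SS14} prove almost sure bootstrap convergence, assuming among other things $4+2\delta$ moments of $g(X)$ and $2+\delta$ moments of $\eta$. We use two moments of each and obtain convergence in probability, which is the mode that determines the level of the test.
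\end{remark}

\subsection{A bootstrap for arbitrary errors}

We consider two other pilots, each chosen measurably among the minimizers of a criterion. The \emph{minimum-dependence pilot} minimizes
\begin{equation}\label{eq:pilot}
-\sum_{i,j}\hat k_{ij}\,|e_i(\beta)-e_j(\beta)|^{1/2}\quad\text{over}\quad|\beta-\hat\beta_n|\le1/M_n,\qquad M_n=1+\max_i|g_i|.
\end{equation}
This criterion is a multiple of the empirical independence criterion for a kernel that is rougher than the distance kernel. The extra roughness is what gives uniformity below. Estimation by minimizing dependence goes back to \citet{M83}, and with kernels to \citet{MJPS09}. The \emph{Wilcoxon pilot} is the rank estimator of \citet{J72}, which minimizes the convex function $\sum_{i,j}|e_i(\beta)-e_j(\beta)|$ over $\R^d$. Neither criterion determines an intercept, and Step~1 does not need one.

\begin{condition}\label{c:R}
Either $\int t^2\Lambda(dt)<\infty$, or there are $\tau\ge1$ and $t_0>0$ such that, on $|t|\ge t_0$, $\Lambda$ has a density lying between two positive multiples of $|t|^{-1-\tau}$.
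\end{condition}

This is a condition on the kernel only. It holds for the Gaussian, inverse multiquadric, Laplace and distance kernels, and for Mat\'ern kernels of order at least $1/2$.

\begin{theorem}\label{thm:repair}
Suppose that $H_0$ and Conditions~\ref{c:X}, \ref{c:S} and~\ref{c:R} hold, and use the minimum-dependence pilot. Let $\mathcal F$ be any class of centered error distributions over which $\eta^2$ is uniformly integrable and $\E(\eta^2)$ is bounded away from zero. Fix $\alpha,\eps\in(0,1)$.

{\rm(a)} We have
\[
\limsup_n\,\sup_{F\in\mathcal F}\pr_F\{T_n>(1+\eps)q_n^*\}\ \le\ \alpha\ \le\ \liminf_n\,\inf_{F\in\mathcal F}\pr_F\{T_n>(1-\eps)q_n^*\}.
\]

{\rm(b)} Replace $T_n$ and $T_n^*$ by their products with independent variables that are uniform on $[1,1+\eps]$. Then $D_n\to0$ in probability and the rejection probability tends to $\alpha$, both uniformly over $\mathcal F$.

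{\rm(c)} For a fixed $F$ such that $L_F$ is regularly varying, with any index, $D_n\to0$ in probability and $\pr(T_n>q_n^*)\to\alpha$ without randomization.

{\rm(d)} When $\mathcal F$ consists of a single, arbitrary, centered distribution with finite positive variance, {\rm(a)--(c)} also hold for the Wilcoxon pilot.
\end{theorem}

\begin{remark}
The arbitrarily small $\eps$ in (a) and (b) is there because we have not excluded atoms in every subsequential limit of the normalized statistic. We do not claim uniformity for the Wilcoxon pilot. Kernels rougher than the distance kernel are covered by Theorem~\ref{thm:iff}, but not by Theorem~\ref{thm:repair}.
\end{remark}

The change of pilot preserves consistency against fixed alternatives.

\begin{proposition}\label{prop:power}
Let Conditions~\ref{c:X} and~\ref{c:S} hold, and let $\E(Y^2)<\infty$. Suppose that the population residual $V=Y-g(X)^\T A^{-1}\E\{g(X)Y\}$ is not independent of $X$. Then $T_n\to\theta(X,V)>0$ and $q_n^*\to0$ in probability, for each of the three pilots. Hence all the tests above have power tending to one.
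\end{proposition}

\section{Examples}\label{sec:ex}

In this section $l$ is the distance kernel, so that
\[
L(x)=\frac1{2\pi}\int\min(1,x^2/t^2)\,|\varphi(t)|^2\,dt .
\]
By Plancherel's theorem, $L$ is bounded exactly when $\eta$ has a square integrable density. The conclusions about the bootstrap hold for the Laplace kernel too, since its function $L$ is bounded in the same cases and is otherwise asymptotic to twice this one.

\begin{example}
Let $\eta$ be a centered gamma variable with shape $b$, so that $|\varphi(t)|^2=(1+t^2)^{-b}$. Then $L$ is bounded if $b>1/2$, $L(x)\sim\pi^{-1}\log x$ if $b=1/2$, and $L$ is regularly varying with index $1-2b$ if $b<1/2$. The least squares bootstrap is therefore consistent if and only if $b\ge1/2$. At $b=1/2$ it is consistent although $nT_n\to\infty$.
\end{example}

\begin{example}
Suppose that $F$ has an atom, and let $p>0$ be the sum of the squares of its point masses. Wiener's theorem states that $(2x)^{-1}\int_{-x}^x|\varphi|^2\to p$. Hence $L(x)\sim2px/\pi$, and $T_n$ has exact order $n^{-1/2}$ under $H_0$. The least squares bootstrap is anti-conservative at every level. Either of the other two pilots gives asymptotically exact level, without randomization.
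\end{example}

\begin{example}
In the preceding example take $X\sim N(0,1)$, $g(x)=(1,x)^\T$ and $k(x,x')=e^{-(x-x')^2}$. The functions $B$ and $|c|$ depend only on the slope coordinate, and Gaussian integration gives
\[
B(s)=5^{-1/2}\big(e^{-s^2/5}-2e^{-4s^2/5}+e^{-s^2}\big),\qquad|c(s)|^2=e^{-s^2}.
\]
Since $\int_0^\infty(1-e^{-bu^2})u^{-2}du=(\pi b)^{1/2}$, we have, up to a common positive factor, $S_1(w,0)=(3/\sqrt5-1)|w|$ and $S_1(w,v)=|v|\,h(w^2/v^2)$, where
\[
h(y)=2(1+4y/5)^{1/2}-(1+y/5)^{1/2}-(1+y)^{1/2}.
\]
Here $h'(y)\ge(1+4y/5)^{-1/2}/10>0$, and $h(y_0)=3/\sqrt5-1$ at $y_0\approx2.266$. By Theorem~\ref{thm:spectral} below, the rejection probability of the least squares bootstrap test tends to
\[
\pr\{|N(0,1)|>z_{\alpha/2}\,y_0^{-1/2}\},
\]
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. For $\alpha=0.05$ this is about $0.193$, whatever the size of the atom.

The limit is the same when the errors at sample size $n$ have distribution $F*N(0,n^{-2})$, because this only reweights the measure $\omega_n$ of Theorem~\ref{thm:spectral} by $e^{-u^2/n}$. So the least squares bootstrap is not uniformly valid even over errors with infinitely differentiable densities. Theorem~\ref{thm:repair} covers this sequence.
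\end{example}

\section{Appendix A}\label{sec:A}

\subsection{An expansion for triangular arrays}

Following \citet{SS14}, we treat the data and the bootstrap sample together as triangular arrays. A maximal inequality takes the place of their Taylor expansion. All limit statements in this appendix also hold along subsequences.

Let $d_2$ be the Mallows distance between distributions on a separable Hilbert space, that is, the smallest $L_2$ distance over couplings. Convergence in $d_2$ is equivalent to weak convergence together with convergence of second moments. The empirical distribution of an independent sample from a law with a finite second moment converges to that law in $d_2$, almost surely. See \citet[\S8]{BF81}.

\begin{condition}\label{c:A}
For each $n$, the pairs $(X_i,\eta_i)$, $1\le i\le n$, are independent with distribution $Q_n\times F_n$, where $F_n$ is centered. The law of $(\Phi(X),g(X))$ under $Q_n$ converges in $d_2$ to its law under $P_X$. The law of $(\psi(\eta),\eta)$ under $F_n$ converges in $d_2$ to its law under $F$.
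\end{condition}

Under Condition~\ref{c:S}, the last requirement reduces to $d_2(F_n,F)\to0$, by \eqref{eq:holder}. Let the responses follow the linear model with errors $\eta_i$. Put $A_n=n^{-1}\sum_ig_ig_i^\T$ and $\mu_n(s)=\int\psi(y-s)F_n(dy)$, and define
\begin{gather*}
\zeta_n=n^{-1/2}\sum_i\hat\Phi_i\otimes\psi(\eta_i),\qquad w_n=n^{-1/2}A_n^{-1}\sum_ig_i\eta_i,\\
\Delta_n=n^{-1/2}\sum_i\hat\Phi_i\otimes\mu_n(n^{-1/2}g_i^\T w_n).
\end{gather*}
When $A_n$ is invertible, the residuals are $e_i=\eta_i-n^{-1/2}g_i^\T w_n$.

\begin{theorem}\label{thm:array}
Suppose that Conditions~\ref{c:X}, \ref{c:H} and~\ref{c:A} hold. Then:

{\rm(i)} the empirical distributions of $(\Phi(X_i),g_i)$ and of $(\psi(\eta_i),\eta_i)$ converge in $d_2$, in probability, to the limits in Condition~\ref{c:A}, and $\max_i|g_i|=o_p(n^{1/2})$;

{\rm(ii)} $(\zeta_n,w_n)\to(Z,W)$ in distribution;

{\rm(iii)} $n^{1/2}C_n=\zeta_n+\Delta_n+o_p(1)$.
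\end{theorem}

\begin{lemma}\label{lem:max}
Let $\psi$ satisfy Condition~\ref{c:H}, and let $\eta_1,\ldots,\eta_n$ be independent with distribution $F_n$. Let $b_i$ be fixed elements of a Hilbert space, and let $z_i\in\R^p$ be fixed vectors with $|z_i|\le h\le2$. Put
\[
R(v)=n^{-1/2}\sum_ib_i\otimes\{\psi(\eta_i-z_i^\T v)-\psi(\eta_i)-\mu_n(z_i^\T v)+\mu_n(0)\}.
\]
Then, with $C$ depending only on $\psi$ and $p$,
\[
\E\sup_{|v|\le1}\|R(v)\|\le Ch^\gamma(1+\E\eta_1^2)^{1/2}\Big(n^{-1}\sum_i\|b_i\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By symmetrization it suffices to bound the process
\[
R^\circ(v)=n^{-1/2}\sum_i\epsilon_ib_i\otimes\{\psi(\eta_i-z_i^\T v)-\psi(\eta_i)\},
\]
where the $\epsilon_i$ are independent random signs. Condition on the $\eta_i$ and fix $r>p/\gamma$. Kahane's inequality \citep[Theorem~4.7]{LT91} gives $(\E\|\sum\epsilon_iy_i\|^r)^{1/r}\le C_r(\sum\|y_i\|^2)^{1/2}$ in a Hilbert space. Hence
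\[
\{\E\|R^\circ(v)-R^\circ(v')\|^r\}^{1/r}\le CK|v-v'|^\gamma,\qquad K^2=h^{2\gamma}n^{-1}\sum_i\|b_i\|^2(1+|\eta_i|)^2.
\]
For $j\ge0$ take a $2^{-j}$-net of the unit ball with at most $C2^{jp}$ points, starting with $\{0\}$. Link each point to a nearest point of the preceding net. The largest increment over the links at level $j$ has expectation at most $CK2^{jp/r-j\gamma}$. These bounds are summable, $R^\circ$ is continuous, and $R^\circ(0)=0$. So the conditional expectation of the supremum is at most $CK$. Now average over the $\eta_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:array}]
Couple the $n$th row with an independent and identically distributed sample from the limit law. Do this independently over $i$, and independently for the predictor and the error, so that the mean square differences of $(\Phi(X_i),g_i)$ and of $(\psi(\eta_i),\eta_i)$ tend to zero. The assertions in (i) hold for the limit sample. They transfer to the array because the sum of the squared differences is $o_p(n)$. In particular, $A_n\to A$ in probability.

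Next,
\[
\zeta_n=n^{-1/2}\sum_i\{\Phi(X_i)-\E\Phi(X_i)\}\otimes\{\psi(\eta_i)-\mu_n(0)\}+O_p(n^{-1/2}).
\]
These summands, and the variables $g_i\eta_i$, are centered products of independent factors. They differ from their coupled versions by $o(1)$ in $L_2$, and therefore so do the normalized sums. The central limit theorem in Hilbert space gives (ii).

For (iii), apply Lemma~\ref{lem:max} conditionally on the predictors, with $b_i=\hat\Phi_i$ and $z_i=Mn^{-1/2}g_i$. By (i), $\sup\|R\|=o_p(1)$. Since $\sum_i\hat\Phi_i=0$, the remainder in (iii) equals $R(w_n/M)$ when $|w_n|\le M$. Let $M\to\infty$.
\end{proof}

\subsection{The bootstrap sample}

From now on the data satisfy Condition~\ref{c:A} with $Q_n=P_X$. A star marks a quantity computed from the bootstrap sample, and $o_p$ and $O_p$ refer to the joint law of the data and that sample.

Let $\Pi$ be the orthogonal projection onto the range of the covariance matrix of $g(X)$. Then $\Pi\neq0$, and $g(X)-\Pi g(X)$ is almost surely constant. Writing $\bar\eta$ and $\bar g$ for sample means, put
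\[
v_n=n^{1/2}\Pi(\tilde\beta_n-\beta_0),\qquad s_j=\bar\eta+n^{-1/2}(g_j-\bar g)^\T v_n .
\]
The centered residuals in Step~1 are $\eta_j-s_j$. For the least squares pilot, $v_n=\Pi w_n$.

\begin{lemma}\label{lem:boot}
Suppose that Conditions~\ref{c:X}, \ref{c:H} and~\ref{c:A} hold and that $v_n=O_p(1)$. Then Theorem~\ref{thm:array}{\rm(i)} holds for the bootstrap sample, and the conditional law of $(\zeta_n^*,w_n^*)$ converges weakly, in probability, to that of $(Z,W)$. Moreover $n^{1/2}C_n^*=\zeta_n^*+\tilde\Delta_n+o_p(1)$, where
\[
\tilde\Delta_n=n^{-3/2}\sum_{i,j}\hat\Phi_i^*\otimes\mu_n(s_j+n^{-1/2}g_i^{*\T}w_n^*).
\]
\end{lemma}

\begin{proof}
We have $\max_j|s_j|=o_p(1)$, so Condition~\ref{c:H} gives $n^{-1}\sum_j\|\psi(\eta_j-s_j)-\psi(\eta_j)\|^2=o_p(1)$. By Theorem~\ref{thm:array}(i), every subsequence therefore has a further subsequence along which the resampling distributions satisfy Condition~\ref{c:A} almost surely. Applying Theorem~\ref{thm:array} conditionally gives the first two assertions, and also
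\[
n^{1/2}C_n^*=\zeta_n^*+n^{-3/2}\sum_{i,j}\hat\Phi_i^*\otimes\psi(\eta_j-s_j-n^{-1/2}g_i^{*\T}w_n^*)+o_p(1).
\]

Put $y_i=\bar\eta+n^{-1/2}g_i^{*\T}w_n^*$, and choose constants $h_n\downarrow0$ with $\pr(\max_i|y_i|>h_n)\to0$. Apply Lemma~\ref{lem:max} to the original errors, conditionally on the original predictors, with $b_j=1$ and $z_j=2(Mn^{-1/2}(g_j-\bar g),h_n)\in\R^{d+1}$. Evaluate $R$ at $(v_n/(2M),y_i/(2h_n))$ and let $M\to\infty$. With $r_{ij}=s_j+n^{-1/2}g_i^{*\T}w_n^*$, this gives
\[
\max_i\Big\|n^{-1/2}\sum_j\{\psi(\eta_j-r_{ij})-\mu_n(r_{ij})-\psi(\eta_j)+\mu_n(0)\}\Big\|=o_p(1).
\]
Tensor with $\hat\Phi_i^*$ and average over $i$. The last two terms in braces drop out because $\sum_i\hat\Phi_i^*=0$, and $n^{-1}\sum_i\|\hat\Phi_i^*\|=O_p(1)$. The expansion follows.
\end{proof}

\subsection{Kernels with a spectral measure}

Let $B_n$, $c_n$ and $a_n$ be the functions of \S\ref{sec:limits} computed from the empirical distribution of the predictors.

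\begin{lemma}\label{lem:a}
Under Condition~\ref{c:X} the following hold.

{\rm(i)} The function $a$ is continuous and $a(u,w)\le C(1+|w|^2)$. Uniformly on compact sets, $a_n\to a$ and $c_n\to c$ in probability, and $\sup_{u,w}a_n(u,w)/(1+|w|^2)=O_p(1)$. The same is true of $a_n^*$.

{\rm(ii)} $B(s)=0$ if and only if $|c(s)|=1$.

{\rm(iii)} There are $u_0\in(0,1]$ and $a_0>0$ such that $a(u,e)\ge a_0$ for all $0\le u\le u_0$ and all unit vectors $e$ in the range of $\Pi$.

{\rm(iv)} Let $\omega$ be a probability measure on $[0,\infty)$. For Lebesgue almost every $w$, we have $a(u,w)>0$ for $\omega$-almost every $u$, and $|c(uw)|<1$ for $\omega$-almost every $u>0$.
\end{lemma}

\begin{proof}
We can write $a(u,w)=\|\E[\bar\Phi(X)f_{u,w}\{g(X)\}]\|^2$, where
\[
f_{u,w}(x)=\frac{e^{-\ii uw^\T x}-1}{\min(u,1)},\qquad f_{0,w}(x)=-\ii w^\T x.
\]
This function is continuous in $(u,w)$ and bounded by $2+|w||x|$. It is Lipschitz in $x$ with constant $\max(u,1)|w|$. Dominated convergence and the Cauchy--Schwarz inequality give the continuity and the bounds. Using an optimal coupling, they also show that $\E[\bar\Phi(X)f_{u,w}\{g(X)\}]$ is continuous in the law of $(\Phi(X),g(X))$ for $d_2$, uniformly for bounded $(u,w)$. The same is true of $c$. This proves (i).

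For (ii), note that $|c(s)|=1$ exactly when $e^{-\ii s^\T g(X)}-c(s)$ vanishes almost surely, and apply Condition~\ref{c:X}(c) to its real and imaginary parts. The same condition gives $\Gamma e\ne0$ for the vectors $e$ in (iii), so (iii) follows by compactness.

The set $\{s:|c(s)|=1\}$ is a closed subgroup of $\R^d$. It is proper because $g(X)$ is not constant, so it is Lebesgue null. So is the kernel of $\Gamma$. Part (iv) now follows from (ii) and Fubini's theorem.
\end{proof}

Let $\varphi_n$ be the characteristic function of $F_n$ and put $\ell_n=L_{F_n}(n^{1/2})$. Let $\omega_n$ be the image, under $t\mapsto n^{-1/2}|t|$, of the probability measure
\[
\ell_n^{-1}\min(t^2,n)\,|\varphi_n(t)|^2\,\Lambda(dt).
\]
By Fatou's lemma, $\liminf\ell_n\ge L_F(\infty)>0$.

We have $\mu(s)(t)=\varphi(t)e^{-\ii ts}-1$. If $L_F(\infty)<\infty$, dominated convergence shows that $\mu$ is differentiable at $0$, with
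\begin{equation}\label{eq:mudot}
\mu'(0)(t)=-\ii t\varphi(t),\qquad\|\mu'(0)\|^2=L_F(\infty).
\end{equation}

\begin{theorem}\label{thm:spectral}
Suppose that Conditions~\ref{c:X}, \ref{c:S} and~\ref{c:A} hold and that $v_n=O_p(1)$. Suppose also that $\ell_n\to\ell\in(0,\infty]$, and that $\omega_n$ converges weakly to a probability measure $\omega$ on $[0,\infty)$. Put $J=0$ if $\ell=\infty$, and otherwise
\[
J(z,w)=\ell^{-1}\{\|z\|^2+2\langle z,\Gamma w\otimes\mu'(0)\rangle\}.
\]
Then
\begin{align}
nT_n/\ell_n&=J(\zeta_n,w_n)+S_\omega(w_n,0)+o_p(1),\label{eq:T}\\
nT_n^*/\ell_n&=J(\zeta_n^*,w_n^*)+S_\omega(w_n^*,v_n)+o_p(1).\label{eq:Tstar}
\end{align}
Let $q(v)$ be the $(1-\alpha)$-quantile of $\Xi(v)=J(Z,W)+S_\omega(W,v)$. Then $q$ is continuous and
\begin{equation}\label{eq:q}
nq_n^*/\ell_n=q(v_n)+o_p(1).
\end{equation}
Finally, $\Xi(0)>0$ almost surely.
\end{theorem}

\begin{proof}
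As a function of the frequency $t$,
\begin{equation}\label{eq:Dt}
\tilde\Delta_n(t)=\varphi_n(t)\Big(n^{-1}\sum_je^{-\ii ts_j}\Big)\,n^{-1/2}\sum_i\hat\Phi_i^*\exp(-\ii tn^{-1/2}g_i^{*\T}w_n^*).
\end{equation}
The middle factor has modulus $|c_n(n^{-1/2}tv_n)|$. Therefore
\[
\ell_n^{-1}\|\tilde\Delta_n\|^2=\int a_n^*(u,w_n^*)\,|c_n(uv_n)|^2\,\omega_n(du)=S_\omega(w_n^*,v_n)+o_p(1).
\]
For the second equality, Lemma~\ref{lem:a}(i) and the tightness of $(\omega_n)$ allow us to replace $a_n^*,c_n$ by $a,c$. Weak convergence then gives $S_{\omega_n}\to S_\omega$ uniformly on compact sets. If $\ell=\infty$, \eqref{eq:Tstar} now follows from Lemma~\ref{lem:boot}.

If $\ell<\infty$, then \eqref{eq:mudot} holds, and it remains to show that $\langle\zeta_n^*,E_n\rangle=o_p(1)$, where $E_n=\tilde\Delta_n-\Gamma w_n^*\otimes\mu'(0)$. Fix $x<\infty$. By \eqref{eq:Dt} and the proof of Lemma~\ref{lem:a}(i), $E_n(t)/t\to0$ in probability, uniformly on $0<|t|\le x$. Since $\int_{|t|\le x}t^2\Lambda(dt)<\infty$, these frequencies contribute $o_p(1)$. The remaining ones contribute at most $\|E_n\|\,\|\zeta_n^*1_{|t|>x}\|$. Here $\|E_n\|=O_p(1)$, while the second factor converges in distribution to $\|Z1_{|t|>x}\|$, which tends to zero as $x\to\infty$. This proves \eqref{eq:Tstar}. The proof of \eqref{eq:T} is the same, without the stars and without the middle factor of \eqref{eq:Dt}.

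By \eqref{eq:Tstar} and Lemma~\ref{lem:boot}, the conditional law of $nT_n^*/\ell_n$ is within L\'evy distance $o_p(1)$ of the law of $\Xi(v)$, evaluated at $v=v_n$. Here we use the joint continuity of $S_\omega$, and the fact that $v_n$ is tight and depends only on the data. A Gaussian measure has connected support, so the support of the law of $\Xi(v)$ is an interval. Its quantiles are therefore unique, and hence continuous under weak convergence. This gives the continuity of $q$ and \eqref{eq:q}.

If $\ell=\infty$, then $\Xi(0)>0$ by Lemma~\ref{lem:a}(iv). Let $\ell<\infty$. For each $y>0$, Fatou's lemma gives $\omega[0,y]\ge\limsup\omega_n[0,y]\ge L_F(\infty)/\ell$. Hence $\omega\{0\}\ge L_F(\infty)/\ell$ and $\Xi(0)\ge\chi/\ell$. It suffices to show that the Gaussian element $Z+\Gamma W\otimes\mu'(0)$ is not identically zero. If it were, then
\[
\bar\Phi(X)\otimes\{\psi(\eta)-\mu(0)\}+\Gamma A^{-1}g(X)\otimes\eta\mu'(0)=0
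\]
almost surely. Since $\bar\Phi(X)\ne0$ with positive probability, there would be a real $b$ with $\psi(y)-\mu(0)=by\mu'(0)$ on the support of $F$. As $\Lambda$ charges every interval, any two distinct support points $y_1,y_2$ would satisfy
\[
\frac{e^{\ii ty_1}-e^{\ii ty_2}}{y_1-y_2}=-\ii bt\varphi(t)\qquad(t\in\R).
\]
The left side determines $\{y_1,y_2\}$, so $F$ would have exactly two support points. It is also bounded and not identically zero, so $\varphi(t)\to0$ as $t\to\infty$. This is impossible for a two-point distribution.
\end{proof}

\section{Appendix B}\label{sec:B}

\subsection{Proofs of Theorem~\ref{thm:null} and Proposition~\ref{prop:general}}\label{sec:pfnull}

Take $F_n=F$, and suppose that $\mu(s)=\mu(0)+s\mu'(0)+o(|s|)$. All the arguments of $\mu$ in $\Delta_n$ and $\tilde\Delta_n$ are uniformly $o_p(1)$. Insert the expansion in $\tilde\Delta_n$. The terms $\mu(0)$ and $s_j\mu'(0)$ drop out because $\sum_i\hat\Phi_i^*=0$, and the remainder has norm at most
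\[
o_p(1)\,n^{-1}\sum_i\|\hat\Phi_i^*\|\Big(n^{-1/2}\sum_j|s_j|+|g_i^*||w_n^*|\Big)=o_p(1).
\]
Thus $\tilde\Delta_n=\Gamma w_n^*\otimes\mu'(0)+o_p(1)$. In the same way, $\Delta_n=\Gamma w_n\otimes\mu'(0)+o_p(1)$. Theorem~\ref{thm:array} and Lemma~\ref{lem:boot} now give Theorem~\ref{thm:null}(a) and Proposition~\ref{prop:general}.

Assume Condition~\ref{c:S}. The case of bounded $L$ follows from \eqref{eq:mudot}. For fixed $x$ and $n\ge x^2$,
\[
\|\Delta_n\|^2\ge\int_{|t|\le x}a_n(n^{-1/2}|t|,w_n)\,t^2|\varphi(t)|^2\Lambda(dt)\to\|\Gamma W\|^2\int_{|t|\le x}t^2|\varphi(t)|^2\Lambda(dt)
\]
in distribution. Since $\Gamma W\ne0$ almost surely and $\zeta_n=O_p(1)$, it follows that $nT_n\to\infty$ in probability when $L$ is unbounded.

By the definition of $\omega_n$,
\begin{equation}\label{eq:id}
\int\frac{\min(u^2,y^2)}{\min(u^2,1)}\,\omega_n(du)=\frac{L(yn^{1/2})}{L(n^{1/2})}\qquad(y>0).
\end{equation}
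The integrand, given the value $1$ at $u=0$, is bounded and continuous. In particular,
\begin{equation}\label{eq:tail}
\omega_n[y,\infty)\le y^{-2}L(yn^{1/2})/L(n^{1/2})\qquad(y\ge1).
\end{equation}
Let $L$ be regularly varying with index $2-\kappa$. Then $(\omega_n)$ is tight, by \eqref{eq:tail}. Let $\omega$ be a limit point, and put $\varrho(du)=\omega(du)/\min(u^2,1)$ on $(0,\infty)$. By \eqref{eq:id},
\[
\omega\{0\}+\int_0^y2x\,\varrho(x,\infty)\,dx=y^{2-\kappa}\qquad(y>0).
\]
Hence $\varrho(x,\infty)=(1-\kappa/2)x^{-\kappa}$, which means that $\omega=\nu_\kappa$. So $\omega_n\to\nu_\kappa$, whether or not $L$ is bounded. If $L$ is unbounded, \eqref{eq:T} gives the last assertion of Theorem~\ref{thm:null}. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}

\subsubsection{Sufficiency}

If $L$ is slowly varying, then $\omega_n\to\delta_0$ by \S\ref{sec:pfnull}, and $\Xi(v)$ does not depend on $v$. It equals $\chi/\ell$ if $L$ is bounded, and $\|\Gamma W\|^2$ otherwise. In both cases it is the squared norm of a nonzero centered Gaussian element, so its distribution function is continuous. Theorem~\ref{thm:spectral} and P\'olya's theorem give (ii) and (iii).

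Clearly (iii) implies (iv). So does (ii). Indeed, when $D_n\le\delta<1-\alpha$, the critical value $q_n^*$ is at least the $(1-\alpha-\delta)$-quantile of $T_n$. Hence $\pr(T_n>q_n^*)\le\alpha+\delta+\pr(D_n>\delta)$.

It remains to show that (iv) fails when $L$ is not slowly varying. In that case $L$ is unbounded, so $\ell=\infty$. Fix $\alpha\in(0,1)$.

\subsubsection{Choice of the sample sizes}

We first find a subsequence along which $\omega_n$ neither collapses to zero nor loses mass at infinity. The device is that of P\'olya peaks \citep[\S2.5]{BGT87}.

Since $L$ is monotone and not slowly varying, there is $\lambda\in(1,2]$ such that $L(2^j)\ge\lambda L(2^{j-1})$ for infinitely many $j$. The positive sequence $2^{-(2-\gamma)j}L(2^j)$ tends to zero. For each of these $j$, choose $j'\ge j$ at which this sequence is largest among all indices that are at least $j$. Then
\[
L(2^{j'+i})\le2^{(2-\gamma)i}L(2^{j'})\quad(i\ge0),\qquad L(2^{j'})\ge\lambda L(2^{j'-1}).
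\]
The second inequality holds by the choice of $j$ if $j'=j$. Otherwise it holds by maximality, because $2^{2-\gamma}\ge\lambda$.

Along $n=4^{j'}$, \eqref{eq:tail} gives $\omega_n[2^i,\infty)\le2^{-\gamma i}$. Pass to a further subsequence along which $\omega_n\to\omega$. Taking $y=1/2$ in \eqref{eq:id} shows that $\omega\ne\delta_0$. Write $S=S_\omega$.

We shall use these sample sizes multiplied by $4^m$, for a fixed integer $m\ge0$. The measure $\omega_{4^mn}$ is obtained from $\omega_n$ by weighting with the bounded continuous function $\min(u^2,4^m)/\min(u^2,1)$, normalizing, and mapping $u$ to $2^{-m}u$. It therefore converges, and the function \eqref{eq:S} of its limit is a positive multiple of $S(2^{-m}w,2^{-m}v)$.

Put $W'=2^{-m}W$, and now let $q(v)$ be the $(1-\alpha)$-quantile of $S(W',v)$. Recall that $v_n=\Pi w_n$, and note that $S(w,v)=S(w,\Pi v)$. By \eqref{eq:T} and \eqref{eq:q}, a positive multiple of $T_n-q_n^*$ converges in distribution to $S(W',0)-q(W')$. Hence, along the new sample sizes,
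\begin{equation}\label{eq:O}
\liminf\pr(T_n>q_n^*)\ge\pr(W'\in O),\qquad O=\{w:S(w,0)>q(w)\},
\end{equation}
and $O$ is open.

\subsubsection{The rejection probability exceeds $\alpha$}

Choose $U<\infty$ with $\omega(0,U]>0$, and a unit vector $e$ in the range of $\Pi$. Put $r_0=u_0/U$. By Lemma~\ref{lem:a}(ii)--(iii),
\begin{equation}\label{eq:ray}
a(u,re)>0,\qquad|c(ure)|<1\qquad(0<u\le U,\ 0<r\le r_0).
\end{equation}
In particular, $S(r_0e,0)>0=S(0,0)$. The quantile $q(0)$ is positive by Lemma~\ref{lem:a}(iv), and it tends to zero as $m\to\infty$. Fix $m$ such that $q(0)<S(r_0e,0)$. Let $w_-$ and $w_+$ be the first and the last point of the segment from $0$ to $r_0e$ at which $S(\cdot,0)=q(0)$.

Let $\mathcal V$ be the set of $v$ such that $|c(uv)|<1$ for $\omega$-almost every $u\in(0,U]$. It has full Lebesgue measure, and it contains $w_-$ by \eqref{eq:ray}. Fix $v\in\mathcal V$. Then $S(w,v)<S(w,0)$ for almost every $w$, by Lemma~\ref{lem:a}(iv), and also for $w=w_+$, by \eqref{eq:ray}. The open set $\{w:S(w,v)<q(0)<S(w,0)\}$ thus contains the points of the segment just beyond $w_+$. Since $W'$ has a positive density,
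\[
\pr\{S(W',v)<q(0)\}>\pr\{S(W',0)\le q(0)\}\ge1-\alpha .
\]
Therefore $q(v)<q(0)$ for every $v\in\mathcal V$.

It follows that $O$ contains almost all of $\{w:S(w,0)\ge q(0)\}$, a set in which $W'$ lies with probability at least $\alpha$. It also contains a neighborhood of $w_-$, and this neighborhood meets the open set $\{w:S(w,0)<q(0)\}$. Hence $\pr(W'\in O)>\alpha$, and (iv) fails by \eqref{eq:O}.

If $L$ is regularly varying with positive index, then $\omega_n\to\nu_\kappa\ne\delta_0$ along the full sequence. Since $S_\kappa$ is homogeneous, \eqref{eq:O} holds along the full sequence for every $m$. This proves the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:repair}}

Take any subsequence of sample sizes and any $F_n\in\mathcal F$. It suffices to prove the assertions along a further subsequence. By the assumptions on $\mathcal F$, we may suppose that $d_2(F_n,F)\to0$ for a centered $F$ with positive variance, and that $\ell_n\to\ell\in(0,\infty]$.

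\subsubsection{Tightness of the frequencies}

If $\int t^2\Lambda(dt)<\infty$, then $\omega_n[y,\infty)\le\ell_n^{-1}\int_{|t|\ge yn^{1/2}}t^2\Lambda(dt)\to0$ for each $y>0$. So $\omega_n\to\delta_0$.

In the other case of Condition~\ref{c:R} we use a classical argument of Wiener. Put $x=n^{1/2}$ and $N_n=\int_{-x}^x|\varphi_n|^2$. The triangular function $f(t)=(1-|t|/x)_+$ has a nonnegative Fourier transform $\hat f$. With $D=\eta_1-\eta_2$, we obtain for every $b\in\R$
\[
\int f(t-b)|\varphi_n(t)|^2dt=\E\{e^{\ii bD}\hat f(D)\}\le\E\hat f(D)=\int f|\varphi_n|^2\le N_n .
\]
So the integral of $|\varphi_n|^2$ over any interval of length $x$ is at most $2N_n$. For integers $y\ge1$ and $x\ge t_0$, this gives
\[
\ell_n\,\omega_n[y,\infty)\le Cx^2N_n\sum_{j\ge y}(jx)^{-1-\tau}\le Cy^{-\tau}x^{1-\tau}N_n .
\]
Since $\tau\ge1$, the frequencies $t_0\le|t|\le x$ in \eqref{eq:L} give $x^{1-\tau}(N_n-2t_0)\le C\ell_n$. As $\ell_n$ is bounded away from zero, $\omega_n[y,\infty)\le Cy^{-\tau}$. In both cases we may therefore suppose that $\omega_n\to\omega$ weakly on $[0,\infty)$.

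\subsubsection{Reduction to a property of the pilot}

We show below that
\begin{equation}\label{eq:goal}
v_n=O_p(1),\qquad H(v_n)=o_p(1),\qquad\text{where}\quad H(v)=\int\{1-|c(uv)|^2\}\,\omega(du).
\end{equation}
Assume this for the moment. We have $0\le S_\omega(w,0)-S_\omega(w,v)\le C(1+|w|^2)H(v)$. By Theorem~\ref{thm:spectral}, the law of $nT_n/\ell_n$ and, in probability, the conditional law of $nT_n^*/\ell_n$ both converge to the law of $\Xi=\Xi(0)$. Hence $nq_n^*/\ell_n\to q=q(0)$ in probability, and $q>0$. Part (a) follows from the portmanteau theorem, because
\[
\pr\{\Xi\ge(1+\eps)q\}\le\pr(\Xi>q)\le\alpha\le\pr(\Xi\ge q)\le\pr\{\Xi>(1-\eps)q\}.
\]

As $\Xi>0$, its product with an independent uniform variable has a continuous distribution function. P\'olya's theorem then gives (b). In (c), $\Xi$ itself has a continuous distribution function. For $\kappa=2$ this was shown in the proof of Theorem~\ref{thm:iff}. For $\kappa<2$ we have $\Xi=S_\kappa(W,0)$. This function of $W$ is almost surely positive and is homogeneous of degree $\kappa$, so polar coordinates show that it has no atom.

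\subsubsection{The minimum-dependence pilot}

Let $\psi_0$ be the feature map for the spectral measure $|t|^{-3/2}dt$, which satisfies Condition~\ref{c:S}. By scaling, $\|\psi_0(y)-\psi_0(y')\|^2$ is a multiple of $|y-y'|^{1/2}$. Thus \eqref{eq:pilot} is equivalent to minimizing the norm of
\[
G_n(\beta)=n^{-1/2}\sum_i\hat\Phi_i\otimes\psi_0\{e_i(\beta)\}.
\]
Since $M_n=o_p(n^{1/2})$, the ball in \eqref{eq:pilot} contains $\beta_0$ with probability tending to one. On that event, $\delta_n=\tilde\beta_n-\beta_0$ satisfies $|\delta_n|\le2/M_n\le2$, and $\|G_n(\tilde\beta_n)\|\le\|G_n(\beta_0)\|$. The last norm is $O_p(1)$ by Theorem~\ref{thm:array}(ii).

Apply Lemma~\ref{lem:max} to $\psi_0$, conditionally on the predictors, with $b_i=\hat\Phi_i$ and $z_i=2g_i/M_n$. It shows that $G_n(\beta_0+\delta)-G_n(\beta_0)$ differs from its conditional mean by $O_p(1)$, uniformly over $|\delta|\le2/M_n$. That mean, evaluated at $\delta=\delta_n$, therefore has norm $O_p(1)$. In other words,
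\begin{equation}\label{eq:key}
n\int B_n(t\delta_n)\,|\varphi_n(t)|^2\,|t|^{-3/2}\,dt=O_p(1).
\end{equation}

We first use the low frequencies in \eqref{eq:key}. Almost surely, $B_n(s)=B_n(\Pi s)$ for all $s$. By Lemma~\ref{lem:a}(i) and (iii), with probability tending to one, $B_n(s)\ge a_0|\Pi s|^2/2$ for all $|s|\le u_0$. The variances of the $F_n$ are bounded, so $|\varphi_n|^2\ge1/2$ on a fixed interval $|t|\le t_1$ with $0<t_1\le u_0/2$. Restricting \eqref{eq:key} to this interval gives $v_n=O_p(1)$.

If $\int t^2\Lambda(dt)<\infty$, then $H=0$ and \eqref{eq:goal} is proved. Otherwise $\Lambda$ has density at most $Ct^{-2}$ for large $|t|$. For each $y>0$, the high frequencies in \eqref{eq:key} then give
\[
\int_{u\ge y}a_n(u,v_n)\,\omega_n(du)=\frac n{\ell_n}\int_{|t|\ge yn^{1/2}}B_n(t\delta_n)|\varphi_n(t)|^2\Lambda(dt)=O_p(n^{-1/4}).
\]
Since $\sup_ua_n(u,v_n)=O_p(1)$ and $y$ is arbitrary, $\int\min(u,1)a_n(u,v_n)\omega_n(du)=o_p(1)$. As in the proof of Theorem~\ref{thm:spectral}, we may replace $a_n$ and $\omega_n$ by their limits. Hence
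\[
H_1(v_n)=o_p(1),\qquad\text{where}\quad H_1(v)=\int\min(u,1)\,a(u,v)\,\omega(du).
\]
Both $H$ and $H_1$ are continuous, and $H$ vanishes wherever $H_1$ does, by Lemma~\ref{lem:a}(ii). So $H_1$ is bounded away from zero on each compact set $\{v:|v|\le M,\ H(v)\ge\delta\}$ with $\delta>0$. Since $v_n$ is tight, \eqref{eq:goal} follows.

\subsubsection{The Wilcoxon pilot}

Now $F_n=F$. Put $I=(2\pi)^{-1}\int|\varphi|^2\in(0,\infty]$. We show that $v_n=O_p(1)$ always, and that $v_n=o_p(1)$ if $I=\infty$. This gives \eqref{eq:goal}: if $I<\infty$, then $L$ is bounded by Condition~\ref{c:R}, so that $\omega=\delta_0$ and $H=0$. We use convexity, in the manner of \citet{P91}.

Let $\mathbb U_n$ denote the average over ordered pairs $i\ne j$ of a function of $D=\eta_i-\eta_j$ and $G=g_i-g_j$. The vector $v_n$ minimizes, over the range of $\Pi$, the convex function
\[
K_n(v)=n\,\mathbb U_n(|D-n^{-1/2}G^\T v|-|D|)=-v^\T\xi_n+n\,\mathbb U_n\,r(D,n^{-1/2}G^\T v).
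\]
Here $r(x,y)=|x-y|-|x|+y\,\mathrm{sgn}(x)$, with $\mathrm{sgn}(0)=0$. The vector $\xi_n=n^{1/2}\mathbb U_n\{G\,\mathrm{sgn}(D)\}$ is $O_p(1)$, because its kernel is centered and square integrable. Also $0\le r(x,y)\le2|y|$, and $r$ is nondecreasing in $y\ge0$.

For each unit vector $e$ in the range of $\Pi$, the variable $G^\T e$ is symmetric and not almost surely zero. So there is a bounded set of values of $G$, of positive probability, on which $G^\T e'$ is bounded below by a positive constant for all $e'$ near $e$. By compactness, there are $b,p>0$ and finitely many sets $E_1,\ldots,E_m$, with $\pr(G\in E_j)\ge p$, such that each such $e$ satisfies $G^\T e\ge b$ on one of them. For $\rho>0$ it follows that
\[
\min_{|v|=\rho}K_n(v)\ge\min_jV_{nj}-\rho|\xi_n|,\qquad V_{nj}=n\,\mathbb U_n\{1_{E_j}(G)\,r(D,n^{-1/2}\rho b)\}.
\]
By \eqref{eq:spec} for the distance kernel,
\[
\E r(D,y)=\E|D-y|-\E|D|=\int|e^{\ii ty}-1|^2\,|\varphi(t)|^2\,\frac{dt}{2\pi t^2}.
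\]
Since $G$ and $D$ are independent, Fatou's lemma gives $\liminf\E V_{nj}\ge pb^2\rho^2I$. The variance of a $U$-statistic of order two is at most $2/n$ times the second moment of its kernel. Hence $\mathrm{var}(V_{nj})\le4\rho bn^{-1/2}\E V_{nj}$, and $V_{nj}/\E V_{nj}\to1$ in probability.

If $K_n>0$ on the sphere $|v|=\rho$, then $|v_n|<\rho$, because $K_n$ is convex and $K_n(0)=0$. Consequently, for every $I'\in(0,I)$,
\[
\limsup_n\pr(|v_n|\ge\rho)\le\limsup_n\pr(|\xi_n|\ge pb^2\rho I').
\]
Letting $\rho\to\infty$ shows that $v_n=O_p(1)$. If $I=\infty$, letting $I'\to\infty$ shows that $v_n=o_p(1)$. \qed

\subsection{Proof of Proposition~\ref{prop:power}}

If $\theta(X,V)=0$, then $\E\{\bar\Phi(X)e^{\ii tV}\}=0$ for all $t$. Condition~\ref{c:X}(c), applied to the real and imaginary parts of $\E(e^{\ii tV}\mid X)-\E e^{\ii tV}$, then gives $X\Perp V$. So $\theta(X,V)>0$.

Let $V_i$ be the value of $V$ for the $i$th observation, and put $m_n=n^{-1}\sum_i(e_i-V_i)^2=o_p(1)$. By \eqref{eq:holder} and the Cauchy--Schwarz inequality, replacing $e_i$ by $V_i$ changes $C_n$ by $O_p\{(m_n^\gamma+m_n)^{1/2}\}$. The law of large numbers gives $T_n\to\theta(X,V)$.

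Let $\tilde\sigma_n^2$ be the empirical variance of the pilot residuals. It is $O_p(1)$ for the least squares pilot. It is also $O_p(1)$ for the minimum-dependence pilot, whose residuals differ from the $e_i$ by at most one. For the Wilcoxon pilot, the triangle inequality gives $\mathbb U_n|G^\T(\tilde\beta_n-\hat\beta_n)|\le2\,\mathbb U_n|e_i-e_j|=O_p(1)$. Moreover $\mathbb U_n|G^\T e|\to\E|G^\T e|>0$, uniformly over unit vectors $e$ in the range of $\Pi$. So $\Pi(\tilde\beta_n-\hat\beta_n)=O_p(1)$, and again $\tilde\sigma_n^2=O_p(1)$.

Given the data, $m_n^*=n^{-1}\sum_i(e_i^*-\eta_i^*)^2$ has mean at most $d\tilde\sigma_n^2/n$, and $\|\zeta_n^*\|^2$ has mean at most $C(1+\tilde\sigma_n^2)\,n^{-1}\sum_ik(X_i,X_i)$. The replacement argument used for $C_n$ now gives $T_n^*=o_p(1)$. Hence $q_n^*=o_p(1)$. \qed

\begin{thebibliography}{99}

\bibitem[Bickel and Freedman(1981)]{BF81}
Bickel, P.~J. and Freedman, D.~A. (1981). Some asymptotic theory for the bootstrap. \emph{Ann. Statist.} 9, 1196--1217.

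\bibitem[Bingham et~al.(1987)]{BGT87}
Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.

\bibitem[Davis et~al.(2018)]{DMMW18}
Davis, R.~A., Matsui, M., Mikosch, T. and Wan, P. (2018). Applications of distance correlation to time series. \emph{Bernoulli} 24, 3087--3116.

\bibitem[Gin\'e and Zinn(1989)]{GZ89}
Gin\'e, E. and Zinn, J. (1989). Necessary conditions for the bootstrap of the mean. \emph{Ann. Statist.} 17, 684--691.

\bibitem[Gretton et~al.(2008)]{G08}
Gretton, A., Fukumizu, K., Teo, C.~H., Song, L., Sch\"olkopf, B. and Smola, A. (2008). A kernel statistical test of independence. \emph{Advances in Neural Information Processing Systems} 20.

\bibitem[Hall(1990)]{H90}
Hall, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. \emph{Ann. Probab.} 18, 1342--1360.

\bibitem[Hu et~al.(2022)]{HLT22}
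Hu, Y., Li, H. and Tan, F. (2022). Testing the parametric form of the conditional variance in regressions based on distance covariance. arXiv:2205.08676.

\bibitem[Jaeckel(1972)]{J72}
Jaeckel, L.~A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43, 1449--1458.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Li et~al.(2026)]{LXZ26}
Li, M., Xu, Y. and Zhou, Z. (2026). Testing for serial independence via auto Hilbert--Schmidt independence criterion. arXiv:2605.22025.

\bibitem[Manski(1983)]{M83}
Manski, C.~F. (1983). Closest empirical distribution estimation. \emph{Econometrica} 51, 305--319.

\bibitem[Mooij et~al.(2009)]{MJPS09}
Mooij, J., Janzing, D., Peters, J. and Sch\"olkopf, B. (2009). Regression by dependence minimization and its application to causal inference in additive noise models. \emph{Proceedings of the 26th International Conference on Machine Learning}.

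\bibitem[Neumeyer and Van~Keilegom(2019)]{NVK19}
Neumeyer, N. and Van~Keilegom, I. (2019). Bootstrap of residual processes in regression: to smooth or not to smooth? \emph{Biometrika} 106, 385--400.

\bibitem[Pollard(1991)]{P91}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

\bibitem[Sejdinovic et~al.(2013)]{SSGF13}
Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.} 41, 2263--2291.

\bibitem[Sen and Sen(2014)]{SS14}
Sen, A. and Sen, B. (2014). Testing independence and goodness-of-fit in linear models. \emph{Biometrika} 101, 927--942. arXiv:1302.5831.

\bibitem[Steinwart and Christmann(2008)]{SC08}
Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.

\bibitem[Sz\'ekely et~al.(2007)]{SRB07}
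Sz\'ekely, G.~J., Rizzo, M.~L. and Bakirov, N.~K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

\bibitem[Wan and Davis(2022)]{WD22}
Wan, P. and Davis, R.~A. (2022). Goodness-of-fit testing for time series models via distance covariance. \emph{J. Econometrics} 227, 4--24.

\bibitem[Wornbard et~al.(2026)]{WSMG26}
Wornbard, J., Shen, Z., Meunier, D. and Gretton, A. (2026). Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

\bibitem[Xu and He(2021)]{XH21}
Xu, K. and He, D. (2021). Omnibus model checks of linear assumptions through distance covariance. \emph{Statist. Sinica} 31, 1055--1079.

\end{thebibliography}

\end{document}
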